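# A SHORT PROOF OF THE CONVEX ANALYTIC REDUCTION FOR RISK-AWARE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haskell and Jain reduced the minimization of a law invariant risk functional of the discounted cost in a Markov decision process (MDP) to a static problem in occupation measures. Their argument truncates the horizon, modifies the transition kernel, and controls the resulting error by a continuity assumption. We prove the reduction without these three steps. The total cost exceeds a level precisely when the running cost crosses that level, and it can cross only once. Every tail probability is therefore a linear functional of the occupation measure, and the reduction is exact for every law invariant risk functional. The original truncated statement follows with one more equation. We also obtain an exact linear program for the infinite horizon chance-constrained MDP, for which truncation can fail.

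**Keywords:** Markov decision processes, risk measures, occupation measures, chance constraints, linear programming.

**AMS Subject Classification:** 90C40, 91B30, 90C34.

## 1. Introduction

Let an MDP have states $s_t$, actions $a_t$, cost function $c$ and discount factor $\gamma\in(0,1)$, and write $C=\sum_{t\ge0}\gamma^t c(s_t,a_t)$. The mean of $C$ is the integral of $c$ against the occupation measure of the policy, and occupation measures are the solutions of a linear equation. Minimizing the mean is thus a linear program. A risk-aware decision maker instead wants to solve

$$\inf_\pi \rho(C), \tag{1.1}$$

where $\rho$ may depend on the whole law of $C$.

The main result of Haskell and Jain [8] is that Problem (1.1) also reduces to a linearly constrained problem in occupation measures, once the running cost and the current discount are added to the state. Formally, this result is their Theorem 3.5 together with Lemmas 3.4 and 3.6. Their proof has three parts:

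1. The horizon is cut at a time $T$. The error is bounded by assuming that the risk converges uniformly over policies, an assumption that must be checked in each application.
2. The kernel is modified to freeze the running cost at time $T$, so that the occupation measure determines its law.
3. The general correspondence between policies and solutions of the linear equation is invoked.

We replace the first two parts by the identity

$$I\{C>\eta\}=\sum_{t\ge0} I\{y_t\le\eta<y_{t+1}\},\qquad \eta\ge0, \tag{1.2}$$

where $y_t$ is the discounted cost paid before time $t$. We prove the third part directly. The discount coordinate records the time, so the linear equation is a forward recursion and an induction suffices.

The complete argument is Lemma 3.1 and Theorem 3.2. Apart from the construction of the controlled process, its only outside input is the existence of conditional distributions. It removes both the truncation error and the continuity assumption. Theorem 3.3 recovers the statements of [8] in their original form. The formula in [8, Theorem 3.5] is by itself already a brief computation, so the saving lies in the reduction as a whole.

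Sections 4–6 give consequences and are not used in the proof. We do not revisit the aggregation scheme or the duality theory of [8], which concern the static problem after it has been obtained.

**Related Literature.** The ingredients of our proof have all appeared before. The augmented state is that of Bäuerle and Rieder [2]; see also [1]. The correspondence between policies and occupation measures is classical [4], and [7] gives references for Borel spaces. The induction that we use in its place is the argument of Derman and Strauch [6]. Isohätälä and Haskell [9] use a forward equation for the state and running cost in continuous time, with the infinite horizon objective defined as an upper limit of finite horizon risks.

Two recent papers are closest to (1.2). Cordiano, He and De Schutter [5] make an infinite horizon safety constraint additive by splitting according to the time of first violation. Identity (1.2) is that decomposition for the requirement $y_t\le\eta$. Muni, Taboga, Derman, Bacon and Delage [10] spread the conditional value-at-risk (CVaR) objective over time as a sum of increments, which gives essentially Lemma 5.1 below for hinge functions. Our contribution is to use the decomposition at all levels at once. This recovers the whole law of $C$ from the occupation measure, and so proves the reduction for arbitrary $\rho$.

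## 2. Preliminaries

### 2.1. Discounted MDPs

The state space $\mathbb S$ and the action space $\mathbb A$ are Borel spaces. The set $\mathbb K=\{(s,a):a\in A(s)\}$ of feasible pairs is Borel and contains the graph of a measurable map $\phi:\mathbb S\to\mathbb A$. The transition kernel is $Q$ and the initial distribution is $\nu$.

**Assumption 2.1.** *The cost $c:\mathbb K\to\mathbb R$ is measurable, and $0\le c\le\bar c$ for some $\bar c\in(0,\infty)$.*

In [8] the cost is also bounded away from zero. We do not need this, and we make no compactness or continuity assumptions on the model.

Let $\Pi$ be the set of feasible history-dependent randomized policies. Each $\pi\in\Pi$ induces a law $P^\pi$ on trajectories, with expectation $\mathbb E^\pi$. Put

$$y_t=\sum_{i<t}\gamma^i c(s_i,a_i),\qquad z_t=\gamma^t .$$

Then $0=y_0\le y_1\le\cdots$ and $y_t\uparrow C\in\mathcal Y:=[0,\bar c/(1-\gamma)]$.

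### 2.2. Risk-aware MDPs

A risk functional is a map $\rho:\mathcal L_\infty[0,1]\to\mathbb R$, which we take to be law invariant, as in [8]. Every probability measure $\theta\in\mathcal P(\mathcal Y)$ is the law of some $X\in\mathcal L_\infty[0,1]$, so we may write $\rho(\theta)$ for $\rho(X)$. Let $\theta^\pi$ be the law of $C$ under $P^\pi$. Problem (1.1) is then

$$\rho^*:=\inf_{\pi\in\Pi}\rho(\theta^\pi). \tag{2.1}$$

## 3. State space augmentation

The augmented state $x_t=(s_t,y_t,z_t)$ is a measurable function of the history. It takes values in

$$\tilde{\mathbb S}=\Big\{(s,y,z): s\in\mathbb S,\ z\in\{1,\gamma,\gamma^2,\dots\},\ 0\le y\le \frac{(1-z)\bar c}{1-\gamma}\Big\}.$$

Let $\tilde{\mathbb K}$ be the set of $(s,y,z,a)$ with $(s,y,z)\in\tilde{\mathbb S}$ and $a\in A(s)$. From such a point, the kernel $\tilde Q$ draws $s'\sim Q(\cdot\mid s,a)$ and moves to $(s',\,y+zc(s,a),\,\gamma z)$, which again lies in $\tilde{\mathbb S}$. The initial law is $\tilde\nu=\nu\otimes\delta_0\otimes\delta_1$. We call the set $\{z=\gamma^t\}$ *layer $t$*.

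For a measure $\mu$ on $\tilde{\mathbb K}$, write $\hat\mu$ for its marginal on $\tilde{\mathbb S}$, and put $\langle\mu,f\rangle=\int f\,d\mu$ and $\mu\tilde Q=\int\tilde Q(\cdot\mid x,a)\,\mu(dx,da)$. The *occupation measure* of a policy $\pi$ is

$$\mu^\pi=\sum_{t\ge0}\gamma^tP^\pi\{(x_t,a_t)\in\cdot\,\}.$$

A *flow* is a finite nonnegative measure $\mu$ on $\tilde{\mathbb K}$ that solves the linear equation

$$\hat\mu=\tilde\nu+\gamma\,\mu\tilde Q. \tag{3.1}$$

Every finite measure on a product of two Borel spaces factors into its first marginal and a Borel stochastic kernel [3, Section 7.4]. We may therefore write

$$\mu(dx,da)=\hat\mu(dx)\,\pi_\mu(da\mid x). \tag{3.2}$$

On the $\hat\mu$-null set where $\pi_\mu(A(s)\mid x)<1$, redefine $\pi_\mu(\cdot\mid x)=\delta_{\phi(s)}$. Drawing $a_t$ from $\pi_\mu(\cdot\mid x_t)$ then defines a policy in $\Pi$ that is stationary on the augmented space.

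### 3.1. The exact reduction

**Lemma 3.1.** *Every occupation measure is a flow, and every flow $\mu$ is the occupation measure of $\pi_\mu$.*

*Proof.* Given a finite measure $\mu$ on $\tilde{\mathbb K}$, let $m_t$ be $\gamma^{-t}$ times its restriction to layer $t$. The measure $\tilde\nu$ lives on layer $0$, and $\tilde Q$ carries layer $t$ to layer $t+1$. Read layer by layer, (3.1) is therefore equivalent to

$$\hat m_0=\tilde\nu,\qquad \hat m_{t+1}=m_t\tilde Q\quad(t\ge0). \tag{3.3}$$

If $\mu=\mu^\pi$, then $m_t$ is the law of $(x_t,a_t)$, so (3.3) holds.

Conversely, let $\mu$ be a flow and run $\pi_\mu$. Then $x_0$ has law $\hat m_0$. If $x_t$ has law $\hat m_t$, then $(x_t,a_t)$ has law $m_t$ by (3.2) restricted to layer $t$, and so $x_{t+1}$ has law $\hat m_{t+1}$ by (3.3). By induction, $\mu^{\pi_\mu}=\sum_t\gamma^tm_t=\mu$. ∎

For $\eta\ge0$, define the *crossing function*

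$$k_\eta(s,y,z,a)=\frac1z\,I\{y\le\eta<y+zc(s,a)\}.$$

Our static problem is

$$\inf\big\{\rho(\theta):\ \mu\text{ is a flow},\ \ \theta\in\mathcal P(\mathcal Y),\ \ \theta\{y>\eta\}=\langle\mu,k_\eta\rangle\ \ \forall\eta\ge0\big\}. \tag{3.4}$$

All of its constraints are linear in $(\mu,\theta)$.

**Theorem 3.2.** *For every $\pi\in\Pi$ and $\eta\ge0$,*

$$P^\pi\{C>\eta\}=\langle\mu^\pi,k_\eta\rangle. \tag{3.5}$$

*Each pair $(\mu^\pi,\theta^\pi)$ is feasible for Problem (3.4), and each feasible pair $(\mu,\theta)$ is of this form with $\pi=\pi_\mu$. In particular, Problems (2.1) and (3.4) have the same value, and the maps $\pi\mapsto(\mu^\pi,\theta^\pi)$ and $(\mu,\theta)\mapsto\pi_\mu$ preserve $\epsilon$-optimality for every $\epsilon\ge0$.*

*Proof.* The sequence $y_t$ is nondecreasing, starts at $0$ and tends to $C$. Hence $y_t\le\eta<y_{t+1}$ holds for exactly one $t$ if $C>\eta$, and for no $t$ otherwise. Since $z_t=\gamma^t$,

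$$P^\pi\{C>\eta\}=\sum_{t\ge0}P^\pi\{y_t\le\eta<y_{t+1}\}=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi\big[k_\eta(x_t,a_t)\big]=\langle\mu^\pi,k_\eta\rangle .$$

Together with Lemma 3.1, this shows that $(\mu^\pi,\theta^\pi)$ is feasible.

If $(\mu,\theta)$ is feasible, then $\mu=\mu^{\pi_\mu}$ by Lemma 3.1. By (3.5), $\theta$ and $\theta^{\pi_\mu}$ have the same tail probabilities, so they are equal. Both maps thus preserve the objective value, which gives the last assertion. ∎

This completes the reduction of Problem (1.1).

### 3.2. The truncated form

We now derive the result as it is stated in [8]. Fix an integer $T\ge1$ and keep only the layers $0,\dots,T$. Let $\tilde Q_T$ agree with $\tilde Q$ on the layers $t<T$. On layer $T$, let it move $s$ according to $Q$ and leave $(y,z)$ unchanged.

The state process is now $x_t^T=(s_t,y_{t\wedge T},z_{t\wedge T})$, and $\mu_T^\pi$ denotes the occupation measure of $(x_t^T,a_t)$. A *$T$-flow* is a flow for the kernel $\tilde Q_T$. Its policy $\pi_\mu$ is defined by (3.2) and is applied to $x_t^T$. Let $\theta^\pi_T$ be the law of $y_T$ under $P^\pi$, and put

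$$[L_{1,T}\mu](B)=\frac{1-\gamma}{\gamma^T}\,\mu\{y\in B,\ z=\gamma^T\}.$$

The kernel $\tilde Q_T$ accumulates the costs at times $0,\dots,T-1$. Where [8] includes time $T$ in the truncated sum, our $T$ should be increased by one.

**Theorem 3.3** (cf. [8, Theorem 3.5 and Lemmas 3.6 and 3.4]).

*(i) For every $\pi\in\Pi$, the measure $\mu_T^\pi$ is a $T$-flow and $L_{1,T}\mu^\pi_T=\theta^\pi_T$.*

*(ii) Every $T$-flow $\mu$ satisfies $L_{1,T}\mu=\theta_T^{\pi_\mu}$. Hence*

$$\inf_{\pi\in\Pi}\rho(\theta_T^\pi)=\inf\{\rho(L_{1,T}\mu):\mu\text{ is a $T$-flow}\}, \tag{3.6}$$

*and the maps $\pi\mapsto\mu_T^\pi$ and $\mu\mapsto\pi_\mu$ preserve $\epsilon$-optimality.*

*(iii) Let $\rho^*$ be finite and $\epsilon>0$. Suppose that $|\rho(\theta_T^\pi)-\rho(\theta^\pi)|\le\epsilon/2$ for all $\pi$, as [8, Assumption 3.2] guarantees for some $T$. Then the value (3.6) is less than $\rho^*+\epsilon$, and every policy $\pi$ that is $\epsilon$-optimal for (3.6) has $\rho(\theta^\pi)<\rho^*+3\epsilon$.*

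*Proof.* The laws of $(x_t^T,a_t)$ satisfy (3.3) with $\tilde Q_T$ in place of $\tilde Q$. Their discounted sum $\mu_T^\pi$ is therefore a $T$-flow.

We prove the identities in (i) and (ii) together. Let either $\mu=\mu_T^\pi$, or $\mu$ be any $T$-flow and $\pi=\pi_\mu$. The flow equation is unchanged on the layers $t<T$. So in both cases, as in Lemma 3.1, $m_{T-1}$ is the law of $(x_{T-1},a_{T-1})$ under $P^\pi$. On layer $T$ the equation reads

$$\hat m_T=m_{T-1}\tilde Q+\gamma\,m_T\tilde Q_T .$$

Evaluate it on $\{y\in B\}$. Since $\tilde Q_T$ fixes $y$ on this layer,

$$(1-\gamma)\,m_T\{y\in B\}=P^\pi\{y_T\in B\}.$$

The left side is $[L_{1,T}\mu](B)$. Both maps thus preserve the objective value, and (i) and (ii) follow.

In (iii), the value (3.6) is at most $\rho^*+\epsilon/2$. A policy that is $\epsilon$-optimal for it has $\rho(\theta^\pi)\le\rho(\theta^\pi_T)+\epsilon/2\le\rho^*+2\epsilon$. ∎

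**Remark 3.4.** The state space in [8] is the larger set $\mathbb S\times\mathcal Y\times(0,1]$. This does not change the feasible measures. The set $N$ of additional states has no initial mass and cannot be entered from outside. The flow equation then gives $\hat\mu(N)\le\gamma\hat\mu(N)$, so $\hat\mu(N)=0$.

## 4. Finite approximations

Approximation is now needed only for computation. Suppose $\mathbb S$ and $\mathbb A$ are finite. Choose $h\in(0,\bar c]$, and let $T$ be the least integer with $\gamma^T\bar c<h$. In $\tilde Q_T$, replace the increment $zc(s,a)$ by $h\lfloor zc(s,a)/h\rfloor$, and keep only the states in which $y$ is a multiple of $h$.

The right side of (3.6) becomes a problem over a polytope, which we call the *rounded problem*. It has at most $|\mathbb K|(T+1)\big(1+\bar c/((1-\gamma)h)\big)$ variables. Put $\Delta=h\,(T+1/(1-\gamma))$, which is $O(h\log(1/h))$ as $h\to0$.

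The next statement is the counterpart of [8, Theorem 4.4]. We state explicitly the continuity that rounding requires.

**Corollary 4.1.** *Suppose $|\rho(X)-\rho(X')|\le\epsilon$ whenever $X,X'$ take values in $\mathcal Y$ and $\|X-X'\|_\infty\le\Delta$. If $\mu$ is $\epsilon$-optimal for the rounded problem, then $\rho(\theta^{\pi_\mu})\le\rho^*+3\epsilon$.*

*Proof.* Let $\bar y_t$ be the rounded running cost, which is again a function of the history. The proof of Theorem 3.3(i)–(ii) does not use the form of the increment. Hence $\pi_\mu$, applied to the rounded state, is $\epsilon$-optimal for the risk of $\bar y_T$. On every trajectory,

$$0\le C-\bar y_T\le Th+\frac{\gamma^T\bar c}{1-\gamma}\le\Delta .$$

The joint law of $(C,\bar y_T)$ can be realized on $[0,1]$, so the two risks differ by at most $\epsilon$ under every policy. Applying this bound once to $\pi_\mu$ and once to the infimum gives the claim. ∎

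The hypothesis holds with $\epsilon=\Delta$ for every monotone and translation equivariant $\rho$, including CVaR.

## 5. Optimization of risk functionals

### 5.1. Expected utility risk functional

For $u:\mathcal Y\to\mathbb R$, define

$$Du(s,y,z,a)=\frac{u(y+zc(s,a))-u(y)}{z}.$$

The crossing function $k_\eta$ is the case $u(y)=I\{y>\eta\}$, and the cost $c$ is the case $u(y)=y$.

**Lemma 5.1.** *If $u$ is nondecreasing and left-continuous, then $\mathbb E^\pi[u(C)]=u(0)+\langle\mu^\pi,Du\rangle$ for every $\pi\in\Pi$.*

*Proof.* Left-continuity gives $u(y_t)\to u(C)$, so

$$u(C)-u(0)=\sum_{t\ge0}\big(u(y_{t+1})-u(y_t)\big)=\sum_{t\ge0}\gamma^tDu(x_t,a_t).$$

The terms are nonnegative, so we may take expectations term by term. ∎

By Lemma 3.1, minimizing expected utility over the infinite horizon is therefore exactly a linear program:

$$\inf_{\pi\in\Pi}\mathbb E^\pi[u(C)]=u(0)+\inf\{\langle\mu,Du\rangle:\mu\text{ is a flow}\}. \tag{5.1}$$

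If $u$ has Lipschitz constant $\ell$ on $\mathcal Y$, then $0\le Du\le\ell\bar c$. In that case (5.1) is the usual program for a discounted MDP with bounded cost.

### 5.2. Conditional value-at-risk

Put $u_\eta(y)=(y-\eta)_+$. For $\beta\in(0,1)$, the CVaR of $C$ is the infimum over $\eta\in\mathbb R$ of $\eta+\mathbb E^\pi[u_\eta(C)]/(1-\beta)$; see [11]. This expression is decreasing in $\eta$ to the left of $\mathcal Y$ and increasing to the right of it, so we may take $\eta\in\mathcal Y$. Exchanging the infima over $\pi$ and $\eta$ and applying (5.1) gives

$$\inf_{\pi\in\Pi}\mathrm{CVaR}_\beta(\theta^\pi)=\inf_{\eta\in\mathcal Y}\Big\{\eta+\frac1{1-\beta}\inf_{\mu\text{ a flow}}\langle\mu,Du_\eta\rangle\Big\}.$$

## 6. Risk constrained optimization

The maps in Theorem 3.2 preserve the law of $C$. They therefore preserve every constraint on that law, and no estimate of near-feasibility is required.

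### 6.1. Stochastic dominance constraints

Let $Y$ be a benchmark supported in $[\eta_1,\eta_2]$. Consider minimizing $\mathbb E^\pi[C]$ subject to $\mathbb E^\pi[(C-\eta)_+]\le\mathbb E[(Y-\eta)_+]$ for all $\eta\in[\eta_1,\eta_2]$. By Lemmas 3.1 and 5.1, this problem is equivalent to the linear program

$$\inf\big\{\langle\mu,c\rangle:\ \mu\text{ is a flow},\ \ u_\eta(0)+\langle\mu,Du_\eta\rangle\le\mathbb E[(Y-\eta)_+]\ \ \forall\eta\in[\eta_1,\eta_2]\big\}.$$

### 6.2. Chance constraints

**Corollary 6.1.** *Let $\eta_j\ge0$ and $\delta_j\in(0,1)$ for $j$ in an index set $J$. The problem*

$$\inf_{\pi\in\Pi}\big\{\mathbb E^\pi[C]:\ P^\pi\{C\le\eta_j\}\ge1-\delta_j\ \ \forall j\in J\big\}$$

*is equivalent to the linear program*

$$\inf\big\{\langle\mu,c\rangle:\ \mu\text{ is a flow},\ \ \langle\mu,k_{\eta_j}\rangle\le\delta_j\ \ \forall j\in J\big\},$$

*in the sense that $\pi\mapsto\mu^\pi$ and $\mu\mapsto\pi_\mu$ preserve feasibility and objective values.*

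*Proof.* Combine Lemma 3.1, equation (3.5) and the identity $\mathbb E^\pi[C]=\langle\mu^\pi,c\rangle$. ∎

The functions $k_\eta$ need not be bounded, but they are nonnegative and have integral at most one against every flow. If bounded coefficients are preferred, monotone convergence lets us replace each constraint by the family $\langle\mu,k_{\eta_j}I\{z>\gamma^n\}\rangle\le\delta_j$, $n\ge1$.

**Remark 6.2.** Truncation can fail for chance constraints. Take a single state, $\mathbb A=(1,2]$, $c(s,a)=a$ and $\gamma=1/2$. Every trajectory has $C>2$, so no policy satisfies $P^\pi\{C\le2\}\ge1/2$. For each $T\ge1$, however, the constant action $a=1/(1-2^{-T})$ gives $y_T=2$. Every truncated problem is thus feasible, and

$$\sup_{\pi\in\Pi}\big|P^\pi\{y_T\le2\}-P^\pi\{C\le2\}\big|=1\qquad\text{for all }T\ge1 .$$

The uniform approximation asserted in [8, Lemma 6.13] therefore needs an additional hypothesis. Corollary 6.1 needs none.

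## 7. Conclusion

The convex analytic reduction of a risk-aware MDP rests on two facts. The discount coordinate records the time, so the flow equation is a recursion. The running cost is monotone, so each tail probability is a sum of crossing probabilities. Together they identify the achievable laws of the discounted cost with a projection of a linearly constrained set. The reduction is then exact for every law invariant objective and constraint.
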